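# POSTSELECTED COMMUNICATION OVER MULTIPLE-ACCESS CHANNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In postselected communication, the receiver may decline to decode, and the error probability is conditioned on his not declining. Ji, Regula, and Wilde showed that, for a single sender, shared entanglement is then essentially as useful as arbitrary nonsignalling correlations. We ask whether this remains true when several senders transmit classical messages over one channel, so that Bell nonlocality between the senders matters. For a single channel use, it does not. Nevertheless, for every finite classical multiple-access channel with any number of senders, we prove that the asymptotic entanglement-assisted and nonsignalling-assisted postselected capacity regions coincide, and we give a single-letter formula for them. The achievability proof turns wait-free shared-memory algorithms into multipartite Hardy paradoxes. Shared randomness does not suffice: on suitable classical channels with $k$ senders, entanglement improves on its sum rate by a factor $\Omega(\log k)$. Nor does the equality extend to all quantum channels, as we show with a two-sender classical–quantum channel.

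## 1. Introduction

The multiple-access channel, in which independent senders address one receiver, is among the few network models whose capacity region has long been known [1]. Assistance makes the problem harder. Entanglement between the senders can enlarge the capacity region of a classical channel [2], and the general expression for the enlarged region is a multi-letter one [3]. The nonsignalling-assisted region was studied by Fawzi and Fermé [4] and recently characterised by Yao and Jafar [5]. It serves as an outer bound, since quantum theory cannot produce all nonsignalling correlations [6].

Postselection has simplified other problems of this kind. Building on postselected hypothesis testing [7], Ji, Regula, and Wilde [8] let the receiver of a point-to-point channel declare a transmission inconclusive at no cost. They found that postselected entanglement-assisted (pEA) and postselected nonsignalling-assisted (pNA) communication have the same classical capacity, the projective mutual information $I_\Omega$. The two agree up to rounding even for one channel use. A related model of communication backwards in time, also with one sender, was solved in Ref. [9].

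Here we ask whether postselection still makes entanglement as strong as nonsignalling correlations when there are several senders. To our knowledge, this has not been considered. There is a good reason to expect a negative answer: the receiver can postselect the state that the senders share, but their operations on it still obey the quantum limits on Bell correlations. Indeed, one use of a channel that adds two bits carries arbitrarily long messages without error in the pNA setting, while the pEA error tends to one as both messages grow.

Our main result is that, for classical channels, this difference disappears asymptotically. For every finite classical channel $W(y|x_1,\dots,x_k)$, the capacity regions are

$$
\mathcal C_{\mathsf{pEA}}(W)=\mathcal C_{\mathsf{pNA}}(W)=\operatorname{cl}\bigcup\left\{R\ge0:\ \sum_{i\in w}R_i\le\mathbb E\log_2\frac{W(Y|X^\varnothing)}{W(Y|X^w)}\ \ \forall w\right\}.\tag{1}
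$$

Here $w$ runs over ordered lists of distinct senders. The union is over joint distributions of an output $Y$ and input tuples $X^w$ such that appending a sender to $w$ changes only that sender's input.

The formula describes senders who act in turn, each knowing who acted before. The actual senders cannot communicate, and the main step of the proof shows that entanglement can supply them with such an order. We obtain it from a general construction that converts a shared-memory algorithm into a multipartite version of Hardy's paradox [10].

This construction uses several ideas from elsewhere. The computational model is that of immediate snapshots [11, 12], and the signs and pairings of executions come from impossibility proofs in that model [13, 14]. The link between signed measures and nonsignalling correlations is well known [15]. Our algorithm adapts the claim-and-check method used for renaming [16] and for the at-most-once problem [17]. We use the signs as amplitudes, and find measurements that read out a partially completed execution.

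Two separations complement Eq. (1). First, postselected randomness-assisted (pRA) communication over classical channels is strictly weaker already for two senders, and by a factor $\Omega(\log k)$ in sum rate for suitable $k$-sender channels. Second, the first equality in Eq. (1) fails for a two-sender channel with classical inputs and a quantum output, because of the monogamy of entanglement.

Sec. 2 fixes notation, and Sec. 3 defines the communication tasks. Sec. 4 treats a single channel use. Sec. 5 constructs the Hardy correlations, and Sec. 6 derives the capacity regions and states the separations. Sec. 7 lists open questions. Appendices A–C contain the deferred proofs.

## 2. Notation

All alphabets and dimensions are finite, and logarithms are base 2. We write $[k]=\{1,\dots,k\}$ and $e_x=|x\rangle\langle x|$. A multiple-access channel is a quantum channel $\mathcal N_{A\to B}$ with $A=A_1\cdots A_k$. We represent it by its transposed Choi operator

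$$
J_{AB}:=\Big(\sum_{a,a'}|a\rangle\langle a'|\otimes\mathcal N[|a\rangle\langle a'|]\Big)^{\top}.
$$

A classical channel $W$ has input alphabet $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_k$ and $J=\sum_{x,y}W(y|x)\,e_x\otimes e_y$.

A *word* is a sequence of distinct elements of $[k]$. The empty word is $\varnothing$, and $wi$ is $w$ with a new letter $i$ appended. When the order is irrelevant, we treat a word as a set. For $R\in[0,\infty)^k$ and $F\subseteq[k]$, let $R(F)=\sum_{i\in F}R_i$.

A *response tree* is a family of inputs $x^w\in\mathcal X$, indexed by all words, with $x^{wi}_j=x^w_j$ for $j\ne i$. It is *flat* if there is an $x'\in\mathcal X$ such that $x_i^w=x_i'$ whenever $i\in w$.

Let $\mathcal R(W)$ be the closure of the set of $R\in[0,\infty)^k$ for which there are a random output $Y$ and a random response tree $(X^w)$, with $W(Y|X^\varnothing)>0$ almost surely, such that

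$$
R(w)\le\mathbb E\log\frac{W(Y|X^\varnothing)}{W(Y|X^w)}\qquad\text{for every word }w.\tag{2}
$$

The joint distribution is otherwise arbitrary, and the right-hand side may be $+\infty$. Define $\mathcal R_{\mathrm{flat}}(W)$ in the same way using flat trees.

The constraints (2) are linear in the distribution, so both regions are polytopes when $W$ is strictly positive. For $k=1$, both equal the interval from $0$ to $\max_{x,x',y}\log[W(y|x)/W(y|x')]$, which is the quantity $I_\Omega(W)$ of Ref. [8].

## 3. Postselected multiple-access communication

We now extend the tasks of Ref. [8] to $k$ senders. Messages are classical throughout.

### 3.1. General framework

Sender $i$ holds a message $m_i\in[M_i]$. The receiver either announces a guess $\hat m$ of $m=(m_1,\dots,m_k)$ or is inconclusive. A *code* is described by operators $P^{\hat m|m}_{AB}\ge0$, and the guess $\hat m$ has probability

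$$
p(\hat m|m)=\operatorname{Tr}[JP^{\hat m|m}].
$$

A common positive factor does not affect conditional probabilities, so we do not keep track of normalisation.

**Definition 1 ($(M,\varepsilon)$ codes).** Let $M=(M_1,\dots,M_k)$ and $\varepsilon\in[0,1)$. A code is an $(M,\varepsilon)$ code if, for every $m$,

$$
p(m|m)\ge(1-\varepsilon)\sum_{\hat m}p(\hat m|m)>0 .
$$

**Definition 2 (Capacity regions).** Let $\mathsf T$ be a class of codes and $\varepsilon\in(0,1)$. The region $\mathcal C^\varepsilon_{\mathsf T}(\mathcal N)$ is the closure of the set of $R\in[0,\infty)^k$ such that, for all large $n$, there is an $(M,\varepsilon)$ code in $\mathsf T$ over $\mathcal N^{\otimes n}$ with $M_i=\lceil2^{nR_i}\rceil$. The capacity region is $\mathcal C_{\mathsf T}(\mathcal N)=\bigcap_\varepsilon\mathcal C^\varepsilon_{\mathsf T}(\mathcal N)$.

### 3.2. Entanglement and randomness assistance

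**Definition 3 (pEA and pRA codes).** In a pEA code, the receiver and the senders share a state $\gamma_{E_0E_1\cdots E_k}$. Sender $i$ applies a channel $\mathcal E_i^{m_i}$ from $E_i$ to $A_i$. The receiver measures $BE_0$ with operators $D^{\hat m}\ge0$ satisfying $\sum_{\hat m}D^{\hat m}\le\mathbb 1$. The code is pRA if $E_0,\dots,E_k$ are classical.

Such a code has

$$
P^{\hat m|m}=(\mathcal E_1^{m_1}\otimes\dots\otimes\mathcal E_k^{m_k})[\Omega^{\hat m}_{E_1\cdots E_kB}],\tag{3}
$$

where $\Omega^{\hat m}=\operatorname{Tr}_{E_0}[\gamma\,(D^{\hat m})^{\top_B}]\ge0$.

Conversely, every family $\Omega^{\hat m}\ge0$ arises in this way, up to a common factor. Let each $E_i$ be maximally entangled with a copy held by the receiver, and take $D^{\hat m}\propto(\Omega^{\hat m})^\top$. If the $\Omega^{\hat m}$ are classical on $E_1\cdots E_k$, the dephased version of this state suffices, and the code is pRA.

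**Remark 1 (Pairwise entanglement suffices).** This argument shows that the senders never need to share entanglement with each other initially. Without postselection, independent sender–receiver entanglement does not enlarge the capacity region of a two-sender classical channel [4].

### 3.3. Nonsignalling assistance

**Definition 4 (pNA codes).** A code is pNA if, for every $i$, the operator $\operatorname{Tr}_{A_i}P^{\hat m|m}$ does not depend on $m_i$.

For $k=1$, this is the condition of Ref. [8, Proposition 1(ii)]. After rescaling, a pNA code can be completed to a deterministic nonsignalling operation by assigning $\mathbb 1_{AB}/d_A-\sum_{\hat m}P^{\hat m|m}$ to the inconclusive outcome. Eq. (3) gives $\mathsf{pRA}\subseteq\mathsf{pEA}\subseteq\mathsf{pNA}$. From now on, $\mathsf T$ denotes one of these three classes.

## 4. One-shot pEA & pNA communication

In this section, we reduce coding to a Bell scenario with two settings per sender, and deduce a one-shot separation.

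### 4.1. Flag-based coding

In the teleportation-based scheme of Ref. [8], the channel carries only a flag, which says whether the receiver already holds the correct message. With several senders, each has her own flag. We write $F$ for the set of senders whose flag reports failure.

**Definition 5 (Flag boxes).** A *box* is a family of states $(\omega_F)_{F\subseteq[k]}$ on $AB$. Its *scores* are $v_F=\operatorname{Tr}[J\omega_F]$. A box is:

- pNA if $\operatorname{Tr}_{A_i}\omega_F=\operatorname{Tr}_{A_i}\omega_{F\cup\{i\}}$ for all $F$ and $i$;
- pEA if $\omega_F=\big(\bigotimes_{i\notin F}\mathcal P_i\otimes\bigotimes_{i\in F}\mathcal Q_i\big)[\Omega]$ for a state $\Omega_{E_1\cdots E_kB}$ and channels $\mathcal P_i,\mathcal Q_i$ from $E_i$ to $A_i$;
- pRA if it has this form with $\Omega$ classical on $E_1\cdots E_k$.

The next proposition combines the flag idea with the usual symmetrisation of nonsignalling codes (see Ref. [4, Proposition 3.1]).

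**Proposition 1 (Optimality of flag-based coding).** *Let $\alpha_F=\prod_{i\in F}(M_i-1)$. There is an $(M,\varepsilon)$ code in $\mathsf T$ if and only if there is a $\mathsf T$ box with $v_\varnothing>0$ and*

$$
\sum_{F\ne\varnothing}\alpha_Fv_F\le\frac{\varepsilon}{1-\varepsilon}\,v_\varnothing.\tag{4}
$$

*Proof.* Given a box, set $P^{\hat m|m}=\omega_{\{i:\,m_i\ne\hat m_i\}}$. For each $m$, exactly $\alpha_F$ guesses differ from $m$ precisely on $F$, so Eq. (4) is the condition of Definition 1. A pNA box gives a pNA code. For a pEA or pRA box, use Eq. (3) with $\Omega^{\hat m}=\Omega\otimes e_{\hat m}$, where sender $i$ holds $\hat m_i$. She applies $\mathcal P_i$ if $\hat m_i=m_i$, and $\mathcal Q_i$ otherwise.

Given a code, set $\tilde\omega_F=\sum_{\hat m}\mathbb E_mP^{\hat m|m}$. Here the $m_i$ are independent, with $m_i$ uniform on $[M_i]\setminus\{\hat m_i\}$ if $i\in F$ and $M_i>1$, and $m_i=\hat m_i$ otherwise. These operators satisfy the pNA constraints. They therefore have a common trace, and normalising gives a pNA box.

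If the code is pEA or pRA, so is the box: take $\Omega\propto\sum_{\hat m}\Omega^{\hat m}\otimes e_{\hat m}$, and let sender $i$ sample $m_i$ from $\hat m_i$ and her flag.

Finally, $\alpha_F\operatorname{Tr}[J\tilde\omega_F]$ is the sum of $p(\hat m|m)$ over the pairs that differ precisely on $F$. Summing the condition of Definition 1 over $m$ gives Eq. (4) and $v_\varnothing>0$. ∎

**Remark 2 (Fixing a classical output).** Suppose that $B$ contains a classical register $Y$, so that $J$ is block diagonal in $Y$. Dephasing $Y$ does not change the scores of a box. It turns a pEA box into a mixture of pEA boxes, in each of which $Y$ has a fixed value.

### 4.2. A one-shot separation

**Proposition 2 (One use of the parity channel).** *Consider the channel $y=x_1\oplus x_2$ on bits, and let $M_1,M_2\ge2$. There is a pNA $(M,0)$ code, whereas every pEA $(M,\varepsilon)$ code has*

$$
\varepsilon\ge(1-1/M_1)(1-1/M_2).
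$$

*Proof.* Fix $y=1$. Let $(x_1,x_2)$ be uniform with odd parity when $F=\varnothing$, and uniform with even parity otherwise. This Popescu–Rohrlich box [6] has $v_\varnothing=1$ and all other scores zero.

Now take a pEA box with fixed $y$. After dilation, the senders perform projective measurements on a pure state $\psi$. Each score is then $\frac14\|(O_s-O'_t)\psi\|^2$, where $s,t$ are the two flags and $O_s,O'_t$ are $\pm1$-valued observables of the two senders. The triangle inequality gives $\sqrt{v_\varnothing}\le\sum_{F\ne\varnothing}\sqrt{v_F}$. By Cauchy–Schwarz,

$$
v_\varnothing\le\eta\sum_{F\ne\varnothing}\alpha_Fv_F,\qquad\eta:=\sum_{F\ne\varnothing}\alpha_F^{-1}.
$$

This inequality is linear, so it holds for every pEA box by Remark 2. With Eq. (4), it gives $\varepsilon\ge1/(1+\eta)$, which is the stated bound. ∎

## 5. Hardy correlations from wait-free algorithms

In this section, we construct the entangled resource used by our codes. It does not depend on the channel.

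### 5.1. Superposing executions

In a *snapshot algorithm* [11, 12], each of $k$ parties owns a register with a fixed initial value. A *snapshot* records the contents of all $k$ registers. A party's *history* is the list of snapshots she has taken, and the algorithm specifies functions $\phi_i$ from histories to register values.

A *schedule* $\sigma=(S_1,\dots,S_r)$ is a possibly empty sequence of nonempty subsets of $[k]$. In round $j$, every $i\in S_j$ takes a *step*. She writes the value of $\phi_i$ on her history to her register. Once all writes of the round are complete, she appends a snapshot to her history.

We denote her final history by $h_i(\sigma)$. It determines the final content of her own register.

**Theorem 1 (Hardy correlations).** *Fix a snapshot algorithm and an integer $\tau\ge1$. There are a $k$-partite pure state and two projective measurements for each party, called* run *and* idle*, whose outcomes are labelled by values of her register and have the following properties.*

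*(i) Suppose that the parties in $F$ choose run and the others choose idle. Every tuple of labels with positive probability is the final memory content of a schedule in which each party in $F$ takes exactly $\tau$ steps.*

*(ii) If all parties choose idle, the initial memory content occurs with probability at least $2^{-(k+2)k^2\tau}$.*

*Proof.* For $t\in\{0,\dots,\tau\}^k$, let $\Sigma_t$ be the set of schedules in which party $i$ takes $t_i$ steps. For $\sigma\in\Sigma_t$ with $r$ rounds, set $\operatorname{sgn}\sigma=(-1)^{t_1+\dots+t_k-r}$. Let $\mu_t(h_1,\dots,h_k)$ be the sum of the signs of the schedules in $\Sigma_t$ that produce these histories.

We claim that, if $t_i\ge1$, summing $\mu_t$ over the last entry of $h_i$ gives $\mu_{t'}$, where $t'$ is $t$ with $t_i$ lowered by one.

Let $S_j$ be the last round containing $i$. If $|S_j|\ge2$, replace it by the two rounds $\{i\}$ and $S_j\setminus\{i\}$, in that order. This is a bijection onto the schedules in which $i$ takes her last step alone but not in the final round, and it reverses the sign. The values written in the affected rounds depend only on earlier snapshots, so they do not change. Hence no snapshot changes, except possibly the last one of $i$, and the paired schedules cancel in the sum. The remaining schedules end with the round $\{i\}$. Deleting it gives a sign-preserving bijection onto $\Sigma_{t'}$, which proves the claim.

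Let $\Sigma=\Sigma_{(\tau,\dots,\tau)}$ and $\Lambda_i=\{h_i(\sigma):\sigma\in\Sigma\}$. Party $i$ has a Hilbert space with orthonormal basis $\Lambda_i$. The shared state is the normalisation of

$$
|\Psi\rangle=\sum_{\sigma\in\Sigma}\operatorname{sgn}\sigma\;|h_1(\sigma)\rangle\otimes\dots\otimes|h_k(\sigma)\rangle .
$$

For a prefix $h$ of an element of $\Lambda_i$, let $u_h$ be the sum of the basis vectors that extend $h$. Iterating the claim gives

$$
\langle u_{h_1}\otimes\dots\otimes u_{h_k}|\Psi\rangle=\mu_t(h_1,\dots,h_k),\tag{5}
$$

where $t_i$ is the length of $h_i$. For empty histories this equals $1$, so $\Psi\ne0$.

The run measurement uses the basis $\Lambda_i$. Each history is labelled by the register content it determines.

For the idle measurement, let $h$ be a prefix of length less than $\tau$. Let $V_h$ be the orthogonal complement of $u_h$ within the span of the $u_{h'}$, where $h'$ runs over the prefixes that extend $h$ by one entry. The vectors of a given length have disjoint supports, and $u_h=\sum_{h'}u_{h'}$. Therefore

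$$
\mathbb C^{\Lambda_i}=\mathbb Cu_\varnothing\oplus\bigoplus_hV_h
$$

is an orthogonal decomposition, namely the Haar wavelet decomposition of the tree of histories. The idle measurement projects onto these subspaces. We label $\mathbb Cu_\varnothing$ by the initial register value and $V_h$ by $\phi_i(h)$.

In both measurements, each subspace lies in the span of vectors $u_h$ whose histories determine its label as the register content. For run, these histories have length $\tau$. If a tuple of outcomes has positive probability, Eq. (5) is nonzero for some such histories. Some schedule therefore produces them, which proves (i).

A schedule in $\Sigma$ has at most $k\tau$ rounds, so $|\Sigma|\le2^{k^2\tau}$. Moreover, $\|\Psi\|\le|\Sigma|$ and $|\Lambda_i|\le|\Sigma|$. If all parties choose idle, they all obtain $\mathbb Cu_\varnothing$ with probability $(\|\Psi\|^2\prod_i|\Lambda_i|)^{-1}\ge|\Sigma|^{-(k+2)}$. This proves (ii). ∎

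**Remark 3 (Hardy's example).** Let $k=2$ and $\tau=1$, and let each party write a new value. She sees either only her own write ($0$) or both writes ($1$). Then $\Psi=|01\rangle+|10\rangle-|11\rangle$, and idle is the Hadamard measurement. This is a familiar form of Hardy's paradox [10].

### 5.2. Forming queues without waiting

We apply Theorem 1 to an algorithm in which the parties try to join $L$ separate queues. A party learns who precedes her in each queue that she joins. She must get into almost all queues even if the others stop at arbitrary moments.

The register of party $i$ holds a *claim* $c_i\in[L]\cup\{\bot\}$ and a partial function $g_i$ from $[L]$ to words ending in $i$. Initially, $c_i=\bot$ and $g_i$ is nowhere defined. For a given memory content, define the following.

- The *queue* $w_\ell$ is the longest of the defined words $g_j(\ell)$, or $\varnothing$ if there is none.
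- The set $U_j$ consists of the $\ell$ at which $g_j$ is undefined. Party $j$ is *busy* if $|U_j|\ge k^2$.
- Going through the busy parties in increasing order, $C_j$ consists of the $k$ smallest elements of $U_j$ not yet allotted. These sets exist and are pairwise disjoint.

**Protocol 1 (Queueing).** Party $i$ consults her latest snapshot, or the initial memory if she has none, and updates her register as follows.

1. *Commit.* If $c_i=\ell\ne\bot$ and no other party claims $\ell$, she sets $g_i(\ell)=w_\ell i$ and $c_i=\bot$.
2. *Claim.* Otherwise, if she is busy, she sets $c_i$ to the smallest element of $C_i$ that no other party claims.
3. *Rest.* Otherwise, she sets $c_i=\bot$.

**Lemma 1 (Correctness of queueing).** *After any schedule of Protocol 1, the following hold.*

*(a) For each $\ell$, the defined words $g_j(\ell)$ are exactly the nonempty prefixes of $w_\ell$.*

*(b) A party who has taken $\tau_L:=(k+1)(kL+1)+1$ steps is absent from fewer than $k^2$ queues.*

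*Proof.* See Appendix A. ∎

## 6. Asymptotic pEA & pNA capacity regions

We first express achievable rates in terms of boxes, for an arbitrary quantum channel. Constants in asymptotic notation may depend on anything except the blocklength.

**Lemma 2 (Rates in terms of boxes).** *Let $\varepsilon\in(0,1)$. Then $R\in\mathcal C^\varepsilon_{\mathsf T}(\mathcal N)$ if and only if, for all large $n$, there are $\mathsf T$ boxes for $\mathcal N^{\otimes n}$ with $v_\varnothing>0$ and*

$$
\sum_F2^{nR(F)}v_F\le2^{o(n)}v_\varnothing.\tag{6}
$$

*In particular, the region does not depend on $\varepsilon$.*

*Proof.* Assume Eq. (6), fix $\theta\in(0,1)$, and let $M_i=\lceil2^{n\theta R_i}\rceil$. Then $\alpha_F\le2^{n\theta R(F)}$, and $\alpha_F=0$ for nonempty $F$ with $R(F)=0$. Hence Eq. (4) holds for large $n$. Now let $\theta\to1$.

Conversely, suppose that codes exist at rate $R$, and take the boxes of Proposition 1. Let $K=\{i:R_i>0\}$. Replacing $\omega_F$ by $\omega_{F\cap K}$ preserves the class of a box. For $i\in K$, we have $M_i-1\ge2^{nR_i}/2$. Thus Eq. (4) gives Eq. (6) with the constant $4^k/(1-\varepsilon)$ in place of $2^{o(n)}$. Changing $R$ by $\delta$ in $\ell_1$ norm costs a factor of at most $2^{n\delta}$, so letting $\delta\to0$ slowly covers the closure. ∎

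### 6.1. Classical channels

Our coding scheme runs one queue for each block of channel uses.

**Protocol 2 (Queue-based coding).** Fix an output $y$ and a response tree $(x^w)$ for $W^{\otimes L}$. Divide $L^2$ channel uses into $L$ blocks of length $L$, and define a pEA box as follows.

1. *Shared state.* The senders hold the state of Theorem 1 for Protocol 1, with $\tau=\tau_L$. The system $B$ is in the state $e_y^{\otimes L}$, meaning that the receiver accepts only the output $y$ in every block.
2. *Measurement.* Sender $i$ chooses run if $i\in F$, and idle otherwise. She obtains a register value $(c_i,g_i)$.
3. *Encoding.* In block $\ell$, she sends $x_i^{g_i(\ell)}$ if $g_i(\ell)$ is defined, and $x_i^\varnothing$ otherwise.

**Theorem 2 (Capacity regions of classical channels).** *For every finite classical multiple-access channel $W$ with any number of senders, and every $\varepsilon\in(0,1)$,*

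$$
\mathcal C^\varepsilon_{\mathsf{pEA}}(W)=\mathcal C^\varepsilon_{\mathsf{pNA}}(W)=\mathcal R(W),\qquad\mathcal C^\varepsilon_{\mathsf{pRA}}(W)=\mathcal R_{\mathrm{flat}}(W).
$$

*Proof.* We begin with achievability. Let $R$ satisfy Eq. (2) for some distribution. For large $L$, list $L$ points of its support so that a point of probability $\pi$ occurs $L\pi+O(1)$ times, and in particular at least once. This gives an output $y$ and a response tree for $W^{\otimes L}$ such that

$$
\beta:=W^{\otimes L}(y|x^\varnothing)>0,\qquad W^{\otimes L}(y|x^w)\le\beta\,2^{-LR(w)+c}\quad\forall w,\tag{7}
$$

where $c$ does not depend on $L$. If the expectation in Eq. (2) is infinite, the corresponding probability in Eq. (7) is zero.

If the trees are flat, take $L=n$. Let sender $i$ send $x_i'$ when $i\in F$, and $x_i^\varnothing$ otherwise. With the output fixed to $y$, this is a pRA box satisfying Eq. (6).

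For general trees, take $L=\lfloor\sqrt n\rfloor$ and use Protocol 2. On the remaining $n-L^2$ uses, fix an input and an output of positive probability. This multiplies all scores by a common factor, which we omit.

By Theorem 1(i) and Lemma 1(a), the senders' outcomes define queues $w_1,\dots,w_L$. In a response tree, $x_i^w$ equals $x_i^\varnothing$ if $i\notin w$. Otherwise, it equals $x_i^u$ for the prefix $u$ of $w$ that ends in $i$. The joint input to block $\ell$ is therefore exactly $x^{w_\ell}$.

By Lemma 1(b), each sender in $F$ belongs to more than $L-k^2$ queues. Thus $\sum_\ell R(w_\ell)\ge(L-k^2)R(F)$ for every possible outcome, and Eq. (7) gives

$$
v_F\le\beta^L\,2^{cL-L(L-k^2)R(F)}=\beta^L\,2^{-nR(F)+O(\sqrt n)} .
$$

When $F=\varnothing$, Theorem 1(ii) shows that all queues are empty with probability at least $2^{-O(L)}$. Hence $v_\varnothing\ge\beta^L2^{-O(\sqrt n)}$. Eq. (6) follows, and so $\mathcal R(W)\subseteq\mathcal C^\varepsilon_{\mathsf{pEA}}(W)\subseteq\mathcal C^\varepsilon_{\mathsf{pNA}}(W)$.

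For the converse, take pNA boxes satisfying Eq. (6). Let $q_F(x,y)$ be the diagonal of $\omega_F$, so that $v_F=\sum_{x,y}q_F(x,y)W^{\otimes n}(y|x)$. Let $K=\{i:R_i>0\}$.

We construct a random response tree, starting with words over $K$. Draw $(X^\varnothing,Y)$ from $q_\varnothing$. Obtain $X^{wi}$ from $X^w$ by redrawing coordinate $i$ from its conditional distribution under $q_{w\cup\{i\}}$, given $Y$ and the other coordinates. The nonsignalling condition says that these conditioning variables have the same law under $q_w$ and $q_{w\cup\{i\}}$. By induction, $(X^w,Y)$ has law $q_w$. For a general word, define $X^w$ by first deleting its letters outside $K$.

Since the number of words does not depend on $n$, Eq. (6) implies

$$
\mathbb E\sum_w2^{nR(w)}W^{\otimes n}(Y|X^w)\le2^{o(n)}\,\mathbb E\,W^{\otimes n}(Y|X^\varnothing).
$$

The expectation on the right is positive. Hence some realisation with $W^{\otimes n}(y|x^\varnothing)>0$ satisfies the same inequality without expectations.

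This realisation consists of one output and one response tree for each channel use. Choosing a use uniformly at random gives a single-letter distribution whose right-hand side in Eq. (2) is

$$
\frac1n\log\frac{W^{\otimes n}(y|x^\varnothing)}{W^{\otimes n}(y|x^w)}\ge R(w)-o(1).
$$

If $R(w)=0$, this expression is exactly zero, because $x^w=x^\varnothing$. For each $\theta\in(0,1)$, taking $n$ large therefore shows that $\theta R\in\mathcal R(W)$. The region is closed, so $R\in\mathcal R(W)$.

For a pRA box, first sample the classical systems $E_i$ and the output $Y$. Then sample, for each $i$, both an output $X_i^\varnothing$ of $\mathcal P_i$ and an output $X_i'$ of $\mathcal Q_i$, and reset $X_i'=X_i^\varnothing$ for $i\notin K$. The resulting flat tree has $(X^w,Y)\sim q_{w\cap K}$, and the same argument gives $R\in\mathcal R_{\mathrm{flat}}(W)$. ∎

With one sender, every response tree is flat, so entanglement gives no asymptotic advantage over shared randomness on a classical channel. With more senders, it does.

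**Proposition 3 (Advantage over shared randomness).**

*(a) There is a strictly positive two-sender classical channel for which $(2,2)\in\mathcal C_{\mathsf{pEA}}$, while $R_1+R_2\le24/7$ throughout $\mathcal C_{\mathsf{pRA}}$.*

*(b) For every $k$, there is a strictly positive $k$-sender classical channel for which $(1,\dots,1)\in\mathcal C_{\mathsf{pEA}}$, while $\sum_iR_i\le14k/\log(k+1)$ throughout $\mathcal C_{\mathsf{pRA}}$.*

*Proof.* See Appendix B. ∎

### 6.2. Channels with a quantum output

Protocol 2 relies on each sender being able to prepare her part of $x^w$ alone. If the output is quantum, a good response may instead require her to be correlated with a system held by the receiver. Different senders can then need incompatible correlations.

**Theorem 3 (Asymptotic separation).** *There is a two-sender channel $\mathcal N$ with classical inputs, whose output consists of a classical symbol and one qubit, such that*

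$$
(2,2)\in\mathcal C_{\mathsf{pNA}}(\mathcal N)\setminus\mathcal C_{\mathsf{pEA}}(\mathcal N).
$$

*Proof.* See Appendix C. ∎

## 7. Conclusion

We have examined whether entanglement and nonsignalling correlations remain equivalent under postselection when a channel has several senders. The equivalence fails for one use of a classical channel (Proposition 2), holds asymptotically for all finite classical channels (Theorem 2), and fails asymptotically for a classical–quantum channel (Theorem 3). In the classical case, the common region has the single-letter form (1). Its excess over the randomness-assisted region is exactly the benefit of letting each sender's response depend on who precedes her.

We have not found single-letter formulas for general quantum multiple-access channels, and we do not know whether the factor $\log k$ in Proposition 3 is the largest possible. As in Ref. [8], inconclusive outcomes carry no penalty, and our codes are typically conclusive with exponentially small probability. Finally, Theorem 1 applies to every snapshot algorithm, and it would be interesting to see which other distributed algorithms give useful quantum correlations.

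## Appendix A. Proof of Lemma 1

*Proof of (a).* A party's latest snapshot shows the current content of her own register. Her claim, if any, lies in $U_i$, because $g_i$ changes only when the claim is cleared by a commit.

Suppose that $i$ commits on $\ell$ in round $s'$, using her snapshot from round $s<s'$. Then $c_i=\ell$ at the end of rounds $s,\dots,s'-1$, and nobody else claims $\ell$ at the end of round $s$.

Suppose that $j\ne i$ commits on $\ell$ in a round $t'$ with $s<t'\le s'$, using her snapshot from round $t<t'$. If $t\le s$, then $c_j=\ell$ at the end of round $s$, a contradiction. If $t>s$, then $j$ sees $c_i=\ell$ and cannot commit.

Thus $w_\ell$ does not change between the snapshot and the commit of $i$, and nobody commits on $\ell$ simultaneously with her. By induction, each commit appends one new letter to the current queue. ∎

*Proof of (b).* Divide the rounds into *epochs*, starting a new epoch with each round that contains a commit. There are at most $kL$ commits, and hence at most $kL+1$ epochs. All snapshots in an epoch show the same functions $g_j$, and so the same sets $C_j$.

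Call a step *fresh* if the same party's previous step lies in the same epoch. Each party has at most one non-fresh step per epoch. A fresh step is never a commit, and a fresh claim by $j$ lies in $C_j$.

Suppose that $i$ is busy in an epoch and takes $s$ steps in it. Her steps $2,\dots,s$ are claims from $C_i$. Let $2\le a\le s-1$, and let $\ell$ be her claim in step $a$. Since step $a+1$ is not a commit, some $j\ne i$ also claims $\ell$ in snapshot $a$. By the choice of $\ell$, this was not so in snapshot $a-1$.

Hence $j$ claimed $\ell$ after the round of step $a-1$, and no later than the round of step $a$. That step of $j$ was not fresh, because $\ell\in C_i$. Different values of $a$ give different such steps, so $s-2\le k-1$.

A party who is busy at the end was busy in every epoch. She has therefore taken at most $(k+1)(kL+1)<\tau_L$ steps. ∎

## Appendix B. Proof of Proposition 3

Identify each $\mathcal X_i$ with a cyclic group. For $f:\mathcal X\to\mathbb R$, let $W(y|x)\propto2^{f(x-y)}$ with $y\in\mathcal X$. Translations preserve response trees and flatness. We may therefore take $Y=0$, and Eq. (2) becomes $R(w)\le\mathbb E[f(X^\varnothing)-f(X^w)]$. We apply Theorem 2 to two choices of $f$.

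*Proof of (a).* Index rows by $x_1\in\{0,1,2\}$ and columns by $x_2\in\{0,1,2\}$, and let

$$
f=\begin{pmatrix}4&2&3\\2&3&0\\3&0&3\end{pmatrix}.
$$

The rate pair $(2,2)$ is attained by the tree

$$
x^\varnothing=(0,0),\quad x^1=(1,0),\quad x^{12}=(1,2),\quad x^2=(0,1),\quad x^{21}=(2,1).
$$

For a flat tree, write $f_w=f(x^w)$. Adding the constraints for $w=1,2,12$ with weights $4,4,3$ gives

$$
7(R_1+R_2)\le\mathbb E[11f_\varnothing-4(f_1+f_2)-3f_{12}].
$$

The bracket is at most $24$ in every case.

- If $f_\varnothing\le2$, it is at most $22$.
- If $f_\varnothing=4$, then either $f_1+f_2\ge5$, or $f_1=f_2=2$ and $f_{12}=3$.
- If $f_\varnothing=3$ and $f_1+f_2\ge3$, it is at most $21$.
- If $f_\varnothing=3$ and $\{f_1,f_2\}=\{0,2\}$, then $f_{12}$ is another entry in the row or column of a zero, so $f_{12}\ge2$.
- If $f_\varnothing=3$ and $f_1=f_2=0$, then $\{x^\varnothing,x^{12}\}=\{(1,1),(2,2)\}$, so $f_{12}=3$. ∎

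*Proof of (b).* Let $\mathcal X_i$ consist of $\varnothing$ and all words ending in $i$. Let $\xi_i^w$ be the prefix of $w$ ending in $i$, or $\varnothing$ if $i\notin w$. Then $(\xi^w)$ is a response tree. With $d_H$ the Hamming distance, set

$$
\varphi(d)=\frac{k\log(1+d)}{\log(1+k)},\qquad f(x)=\min_w\big[k-|w|+\varphi(d_H(x,\xi^w))\big].
$$

We have $d_H(\xi^\varnothing,\xi^w)=|w|$, and concavity gives $\varphi(d)\ge d$ on $[0,k]$. Hence $f(\xi^\varnothing)=k$ and $f(\xi^w)\le k-|w|$, so $(1,\dots,1)$ is attained.

Now consider a flat tree with root $x$ and responses $x'$. Let $D=\{i:x_i\ne x_i'\}$ and $s=|D|$. Choose $F\subseteq[k]$ uniformly, and let $z$ agree with $x'$ on $F$ and with $x$ elsewhere. We show that $z$ is usually far from every $\xi^w$.

The set $\mathcal U=\{\varnothing\}\cup\{x_i,x_i':i\in D\}$ contains at most $2s+1$ words. For a word $w$, let $u$ be its longest prefix in $\mathcal U$. If $i\in D$ and $z_i=\xi_i^w$, then also $z_i=\xi_i^u$. Indeed, either $i\notin w$, or $z_i$ is a prefix of $w$ lying in $\mathcal U$, and hence a prefix of $u$.

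For a fixed $u\in\mathcal U$, the events $z_i\ne\xi_i^u$ with $i\in D$ are independent, and each has probability at least $1/2$. Hoeffding's inequality and a union bound show that $d:=\min_wd_H(z,\xi^w)$ satisfies

$$
\Pr[d<s/4]\le(2s+1)\exp(-s/8).
$$

Use the word that attains $f(z)$ to bound $f(x)$. Since $d_H(x,z)\le s$, this gives

$$
f(x)-f(z)\le\frac{k}{\log(1+k)}\log\Big(1+\frac{s}{1+d}\Big).
$$

The argument of the last logarithm has mean at most $5+s(2s+1)\exp(-s/8)<2^7$. By Jensen's inequality, $\mathbb E_F[f(x)-f(z)]\le7k/\log(1+k)$ for every flat tree. Since $\mathbb E_FR(F)=\frac12\sum_iR_i$, the claim follows. ∎

## Appendix C. Proof of Theorem 3

Let $Z_0,Z_1$ and $H_0,H_1$ be the projectors onto the computational and Hadamard bases of a qubit. Take $\mathcal X_1=\{0,1,\mathsf p,\mathsf q\}$ and $\mathcal X_2=\{0,1,\mathsf r\}$. Define qubit operators $\Gamma(x_1,x_2)$ by the following table.

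| | $x_2=b\in\{0,1\}$ | $x_2=\mathsf r$ |
|---|---|---|
| $x_1=a\in\{0,1\}$ | $4\cdot\mathbb 1$ | $8(\mathbb 1+Z_a)$ |
| $x_1=\mathsf p$ | $2\cdot\mathbb 1-H_b$ | $4\cdot\mathbb 1$ |
| $x_1=\mathsf q$ | $\mathbb 1$ | $8\cdot\mathbb 1$ |

Identify the alphabets with cyclic groups. The channel maps $x$ to

$$
\kappa^{-1}\sum_{y\in\mathcal X}e_y\otimes\Gamma(x-y),\qquad\kappa=\sum_x\operatorname{Tr}\Gamma(x).
$$

We omit the common factor $\kappa^{-n}$ from all scores.

*Proof of pNA achievability.* Fix $y=0$ in every use. Define the following states of the inputs and the qubit:

$$
\begin{aligned}
\rho&=\tfrac12\textstyle\sum_ae_{(a,\mathsf r)}\otimes Z_a,&\rho_1&=e_{(\mathsf p,\mathsf r)}\otimes\tfrac{\mathbb 1}2,&\rho_{12}&=\tfrac12\textstyle\sum_be_{(\mathsf p,b)}\otimes H_b,\\
\rho'&=e_{(\mathsf p,0)}\otimes\tfrac{\mathbb 1}2,&\rho_2&=\tfrac12\textstyle\sum_ae_{(a,0)}\otimes Z_a,&\rho_{21}&=e_{(\mathsf q,0)}\otimes\tfrac{\mathbb 1}2 .
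\end{aligned}
$$

The pairs $(\rho,\rho_1)$, $(\rho',\rho_{21})$ and $(\rho_2,\rho_{21})$ agree after tracing out sender 1. The pairs $(\rho,\rho_2)$, $(\rho',\rho_{12})$ and $(\rho_1,\rho_{12})$ agree after tracing out sender 2. Hence

$$
\begin{aligned}
\omega_\varnothing&=\tfrac12(\rho^{\otimes n}+\rho'^{\otimes n}),&\omega_{\{1\}}&=\tfrac12(\rho_1^{\otimes n}+\rho_{21}^{\otimes n}),\\
\omega_{\{2\}}&=\tfrac12(\rho_2^{\otimes n}+\rho_{12}^{\otimes n}),&\omega_{\{1,2\}}&=\tfrac12(\rho_{12}^{\otimes n}+\rho_{21}^{\otimes n})
\end{aligned}
$$

is a pNA box. Its scores satisfy $v_\varnothing\ge16^n/2$, $v_{\{1\}},v_{\{2\}}\le4^n$ and $v_{\{1,2\}}=1$. Lemma 2 gives $(2,2)\in\mathcal C_{\mathsf{pNA}}(\mathcal N)$. ∎

*Proof of the pEA converse.* Suppose that pEA boxes satisfy Eq. (6) with $R=(2,2)$. The inequality is linear, so by Remark 2 we may fix the classical output. Translating the inputs makes this output zero. Since $\mathbb 1\le\Gamma\le16\cdot\mathbb 1$, all scores lie in $[1,16^n]$. Eq. (6) then forces

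$$
v_\varnothing\ge16^n2^{-o(n)},\qquad v_{\{1\}}\le4^n2^{o(n)},\qquad v_{\{1,2\}}\le2^{o(n)}.\tag{8}
$$

The channel inputs are classical, so we may dilate $\mathcal P_i$ and $\mathcal Q_i$ to projective measurements. Let $\psi$ purify the joint state of the senders and the $n$ qubits. Fix $\delta=1/100$, and define projectors onto four events.

- $\Pi_1$: the outcome of $\mathcal P_1$ differs from a computational-basis measurement of the qubits in at most $\delta n$ positions.
- $\Pi_2$: the outcome of $\mathcal P_2$ differs from $\mathsf r$ in at most $\delta n$ positions.
- $\Pi_3$: the outcome of $\mathcal Q_1$ differs from $\mathsf p$ in at most $4\delta n$ positions.
- $\Pi_4$: the outcome of $\mathcal Q_2$ differs from a Hadamard-basis measurement of the qubits in at most $5\delta n$ positions.

Set $Z_{\mathsf p}=Z_{\mathsf q}=H_{\mathsf r}=0$, and write $[\,\cdot\,]$ for the indicator of a condition.

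For $F=\varnothing$, the bound $\Gamma(x)\le8(\mathbb 1+[x_2=\mathsf r]Z_{x_1})$ gives

$$
v_\varnothing\le16^n\big(\|\Pi_1\Pi_2\psi\|^2+2^{-\delta n}\big).\tag{9}
$$

For $F=\{1\}$, consider the event $(\mathbb 1-\Pi_3)\Pi_2$. At least $(1-\delta)n$ positions have $x_2=\mathsf r$, where $\Gamma\ge4\cdot\mathbb 1$. More than $3\delta n$ of these have $x_1\ne\mathsf p$, where $\Gamma\ge8\cdot\mathbb 1$. Thus

$$
v_{\{1\}}\ge4^n2^{\delta n}\|(\mathbb 1-\Pi_3)\Pi_2\psi\|^2.\tag{10}
$$

For $F=\{1,2\}$, use $\Gamma(x)\ge\mathbb 1+[x_1=\mathsf p](\mathbb 1-H_{x_2})$. On the event $(\mathbb 1-\Pi_4)\Pi_3$, more than $\delta n$ positions contribute a factor $2$. Thus

$$
v_{\{1,2\}}\ge2^{\delta n}\|(\mathbb 1-\Pi_4)\Pi_3\psi\|^2.\tag{11}
$$

The projector $\Pi_2$ commutes with $\Pi_1$ and $\Pi_3$. Inserting first $\Pi_3$ and then $\Pi_4$ gives

$$
\begin{aligned}
\|\Pi_1\Pi_2\psi\|&\le\|(\mathbb 1-\Pi_3)\Pi_2\psi\|+\|\Pi_1\Pi_3\psi\|\\
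&\le\|(\mathbb 1-\Pi_3)\Pi_2\psi\|+\|(\mathbb 1-\Pi_4)\Pi_3\psi\|+\|\Pi_1\Pi_4\|.
\end{aligned}
$$

The first two terms are exponentially small by Eqs. (8), (10) and (11).

For the third, we use an overlap estimate of the kind familiar from monogamy games [18]. The product $\Pi_1\Pi_4$ is block diagonal in the outcomes of $\mathcal P_1$ and $\mathcal Q_2$. Each block is a computational-basis projector of rank at most $2^{nh_2(\delta)}$ times a Hadamard-basis projector of rank at most $2^{nh_2(5\delta)}$, where $h_2$ is the binary entropy. Bounding each block by its Hilbert–Schmidt norm gives

$$
\|\Pi_1\Pi_4\|^2\le2^{n(h_2(\delta)+h_2(5\delta)-1)}\le2^{-n/2}.
$$

Hence $\|\Pi_1\Pi_2\psi\|$ is exponentially small. By Eq. (9), so is $v_\varnothing/16^n$, which contradicts Eq. (8). ∎
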